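\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amsthm,amssymb,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{The Adjusted Winner Procedure:\\ Exact Equilibria with Enough Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Adjusted Winner procedure, two players divide $m$ items by distributing $P$ points over them. With the standard lexicographic tie-breaking, the resulting game may have no pure Nash equilibrium, both when $P$ is small and when points are infinitely divisible.

We show that a large finite number of points restores exact equilibria. Suppose that the two valuations differ, and that they are rational or have pairwise distinct ratios. Then a pure Nash equilibrium exists for \emph{every} sufficiently large $P$, and the set of equilibrium utilities converges to the set of utilities of the envy-free and Pareto optimal allocations. If the valuations have common denominator $N$, then $O(m^6N^3)$ points suffice. On the other hand, there are four-item instances with no pure equilibrium at some $P=\Omega(N^2)$.
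\end{abstract}

\section{Introduction}

The \emph{Adjusted Winner} procedure of Brams and Taylor~\cite{BT} settles a dispute between two parties over divisible items. Each party spreads a fixed number of points over the items. If the points reflect the true preferences, the outcome is envy-free, equitable and Pareto optimal. Later work has examined its geometry and the risks of misreporting~\cite{SPP}, as well as variants that sell items instead of splitting them~\cite{BSBT}.

The equilibria of the procedure were studied by Aziz, Br\^anzei, Filos-Ratsikas and Frederiksen~\cite{ABFF}. Under lexicographic tie-breaking, they showed that the continuous variant may have no pure Nash equilibrium, and they verified by computer that a discrete instance with seven points has none either. They recovered existence in two ways: by passing to $\epsilon$-equilibria, and by letting one player break ties according to his true valuation. To our knowledge, these are still the strongest existence results for the procedure.

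This leaves the regime between the two counterexamples. A mediator cannot see the true valuations, but she does choose the number of points.
\begin{quote}
\emph{Does the unmodified procedure have exact equilibria once the players have enough points? If so, how many are needed?}\footnote{The text of~\cite{ABFF} does not ask this. A commented-out line in its arXiv source raises the first question, together with a guess that the answer is no.}
\end{quote}

There is a precedent for a positive answer. Discretizing the bids gives a single-item first-price auction a pure equilibrium, as noted for example by Hassidim, Kaplan, Mansour and Nisan~\cite{HKMN}. In Adjusted Winner, however, the items cannot be treated one at a time. A point added to one item must be taken from another, and the bid needed to win an item depends on the bids for the item that gets split. Moreover, the players face a zero-sum contest over any items that they value in the same proportion.

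We borrow one idea from the literature on misrepresentation in bargaining: the opponent's report acts as a vector of prices. Sobel~\cite{Sobel} showed that constrained equal-income competitive allocations are equilibrium outcomes of games in which the players report utility functions together with rules for breaking ties. K{\i}br{\i}s~\cite{Kibris} characterized the linear-strategy equilibria of such games in similar terms. Our task is to obtain exact equilibria when reports are integers and the players have no say over ties.

\subsection{Contributions}

Our existence results concern \emph{commensurable} instances. These include all rational instances, and all real instances in which no two items have the same ratio of values.

We first show that every commensurable instance with non-identical valuations has an exact pure Nash equilibrium for all sufficiently large $P$. In this equilibrium, one player reports a carefully rounded weighted average of the two true valuations, and the other plays any best response. The outcome is envy-free and Pareto optimal for the true valuations. If the valuations have common denominator $N$, every $P\ge 10^6m^6N^3$ works.

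Next, we show that the exponent of $N$ cannot be lowered below $2$, even for four items. We also show that the valuations must be assumed to differ. In these examples $P$ is not a multiple of $N$.

Finally, for the same instances as in the existence theorem, we prove that the equilibrium utilities converge to the whole envy-free part of the Pareto frontier. Thus the truthful utilities can be approached in equilibrium. The Price of Anarchy of $4/3$, obtained in~\cite{ABFF} under informed tie-breaking, holds in the limit under the standard rule. Table~\ref{tab} summarizes the results on existence.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
 & \emph{Aziz et al.~\cite{ABFF}} & \emph{This paper}\\
\hline\hline
Existence & $\epsilon$-Nash, for a suitable $P$ & pure Nash, for all $P\ge10^6m^6N^3$\\
\hline
Non-existence & one instance, $P=7$ & a four-item family, $P=\Omega(N^2)$\\
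\hline
\end{tabular}
\caption{The discrete procedure with lexicographic tie-breaking, for non-identical valuations with common denominator $N$.}
\label{tab}
\end{table}

\section{Background}

Alice and Bob divide a set $M=\{1,\dots,m\}$ of items, where $m\ge2$. Their true valuations $a,b\in\mathbb R^m$ are strictly positive and each sum to $1$. An \emph{allocation} is a vector $w\in[0,1]^m$ listing Alice's shares, and Bob receives $\one-w$. The utilities are $u_A(w)=a\cdot w$ and $u_B(w)=1-b\cdot w$. The allocation is \emph{envy-free} if both utilities are at least $1/2$. It is \emph{Pareto optimal} if neither can be raised without lowering the other.

We write $z(U)=\sum_{i\in U}z_i$, and use $\one_U$ and $e_i$ for the indicator vectors of $U$ and $\{i\}$.

\subsection{The Adjusted Winner Procedure}

A \emph{strategy} is a vector of positive integers with sum $P$. We keep the valuations fixed and let $P$ vary, so $P$ need not be a denominator of the valuations.

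Given an order of the items, a \emph{prefix} is an allocation $\one_L+\lambda e_k$, where $L$ is the set of items before $k$ and $\lambda\in[0,1]$. It \emph{splits} $k$ if $0<\lambda<1$. The prefixes of an order form an increasing path from $0$ to $\one$.

We use the description of the procedure from~\cite{ABFF}. When Alice plays $x$ and Bob plays $y$, the items are sorted by decreasing $x_i/y_i$, with lower indices first in case of ties. The \emph{outcome} is the unique prefix $w$ with $x\cdot w=y\cdot(\one-w)$, that is,
\begin{equation}\label{eq:aw}
(x+y)\cdot w=P.
\end{equation}
Any other fixed tie-breaking order is covered by renaming the items. A profile $(x,y)$ is a \emph{pure Nash equilibrium} if neither player can raise their true utility by changing strategy.

\subsection{Envy-Free and Pareto Optimal Allocations}

A \emph{class} is a maximal set of items with the same ratio $a_i/b_i$.

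\begin{definition}
An instance is \emph{commensurable} if $a_i/a_j$ is rational whenever $i$ and $j$ are in the same class.
\end{definition}

For a class $C$ with ratio $r$, let $S$ and $T$ be the sets of items with ratio above and below $r$, respectively. An allocation is \emph{aligned} (with $C$) if Alice gets all of $S$ and Bob gets all of $T$. Aligned allocations maximize $u_A+ru_B$, so they are Pareto optimal.

For $s\in[0,2]$, let $w(s)$ be the unique allocation of the form $\one_S+\lambda\one_C$ with $(a+b)\cdot w(s)=s$. Along this path $u_A$ increases and $u_B$ decreases, both strictly and continuously. Hence every Pareto optimal allocation has the same utilities as some $w(s)$. Since $u_A-u_B=s-1$, the utilities of the truthful outcome of Adjusted Winner are those of $w(1)$.

Let $f(s)=u_A(w(s))+u_B(w(s))-1=(a-b)\cdot w(s)$. Its slope is $(r-1)/(r+1)$ on a class of ratio $r$, so $f$ is concave. It vanishes at $0$ and $2$, and its maximum is $\|a-b\|_1/2$. Therefore
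\begin{equation}\label{eq:f}
f(s)\ge\min\{s,2-s\}\,\|a-b\|_1/4.
\end{equation}
The allocation $w(s)$ is envy-free if and only if $f(s)\ge|s-1|$. If $a\ne b$, these values of $s$ form a closed interval $I$ with $1$ in its interior.

We call $s$ \emph{regular} if it lies in the interior of $I$ and differs from $(a+b)(U)$ for every $U\subseteq M$. All but finitely many points of $I$ are regular, and at a regular point both utilities exceed $1/2$.

\section{The Spread of a Profile}

For a profile $(x,y)$ with outcome $w$, we call $d=x-y$ its \emph{difference} and $c=d\cdot w$ its \emph{spread}. The next lemma shows that each player's bundle is worth $(P-c)/2$ in the opponent's points. So both players have a reason to keep the spread small.

\begin{lemma}\label{lem:spread}
Let $(x,y)$ have outcome $w=\one_L+\lambda e_k$, difference $d$ and spread $c$. Then:
\begin{enumerate}
\item[(i)] $x\cdot w=(P+c)/2$ and $y\cdot w=(P-c)/2$.
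\item[(ii)] $\|d\|_1/4\le c\le\|d\|_1/2$, and $|d\cdot v|\le2c$ for every allocation $v$. In particular $|d_i|\le 2c$.
\item[(iii)] $d\cdot v\le c+\frac{d_k}{y_k}(y\cdot v-y\cdot w)$ for every allocation $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from~\eqref{eq:aw}. The items are sorted by $d_i/y_i$, so $(d_i-\frac{d_k}{y_k}y_i)(v_i-w_i)\le0$ for every $i$. Summing gives (iii).

The entries of $d$ sum to zero, so $|d\cdot v|\le\|d\|_1/2$ for every allocation $v$. It remains to show that $\|d\|_1\le4c$. Put $z=(x+y)/2$, $\theta=d_k/z_k$ and $g=d-\theta z$. The items are also sorted by $d_i/z_i$. Thus $g\ge0$ on $L$, $g_k=0$, and $g\le0$ on the set $R$ of remaining items. Since $z\cdot w=z\cdot(\one-w)=P/2$,
\[
c=d\cdot w=\theta P/2+g(L)\qquad\text{and}\qquad c=-d\cdot(\one-w)=-\theta P/2-g(R).
\]
Hence $\|g\|_1=2c$ and $|\theta|P\le2c$, which gives $\|d\|_1\le4c$.
\end{proof}

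A small difference is enough to place the items on prescribed sides of a given item.

\begin{lemma}\label{lem:steer}
For every partition $M=L\cup\{k\}\cup R$ there is an integer vector $d$ with sum zero and $\|d\|_1\le2m$, nonnegative on $L$ and nonpositive on $R$, such that every profile with difference $d$ puts $L$ before $k$ and $R$ after $k$. Such a profile has spread at most $m$.
\end{lemma}
\begin{proof}
If $L$ and $R$ are nonempty, take $d_k=0$, $d\ge1$ on $L$ and $d\le-1$ on $R$, with $d(L)=-d(R)=\max\{|L|,|R|\}$. If $L$ is empty, take $d=e_k-e_j$ for some $j\in R$. If $R$ is empty, take $d=e_i-e_k$ for some $i\in L$. The bound on the spread follows from Lemma~\ref{lem:spread}(ii).
\end{proof}

\section{Equilibrium Existence}

The main results of this section are the following. We have not tried to optimize the constant or the power of $m$.

\begin{theorem}\label{thm:exist}
Let $(a,b)$ be commensurable with $a\ne b$. For every sufficiently large $P$, Adjusted Winner has a pure Nash equilibrium whose outcome is envy-free and Pareto optimal. For each regular $s$, these equilibria can be chosen so that their utilities converge to those of $w(s)$ as $P\to\infty$.
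\end{theorem}

\begin{theorem}\label{thm:poly}
Let $a\ne b$ be rational with common denominator $N$. For every $P\ge10^6m^6N^3$, Adjusted Winner has a pure Nash equilibrium whose outcome is envy-free and Pareto optimal.
\end{theorem}

If $a=b$ and $N$ divides $P$, the truthful profile is an equilibrium by Lemma~\ref{lem:spread}. So \emph{every} rational instance has an exact equilibrium at every multiple of $N$ beyond the bound in Theorem~\ref{thm:poly}.

Both theorems rest on two lemmas. The first identifies strategies of Bob that form an equilibrium with any best response of Alice, and the second constructs such strategies.

\subsection{Anchors}

Fix a class $C$, with the sets $S$ and $T$ as above.

\begin{definition}
For a strategy $y$, let $A=\frac{y(C)}{a(C)}a$ and $B=\frac{y(C)}{b(C)}b$. We call $y$ an \emph{anchor} if there are numbers $G>0$ and $D\ge6m$ with $GD\ge4mP$ such that:
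\begin{description}
\item[(A1)] $A_i=y_i=B_i$ on $C$, \ $B_i+G\le y_i\le A_i-G$ on $S$, \ and $A_i+G\le y_i\le B_i-G$ on $T$.
\item[(A2)] $y(S)<P/2<y(S\cup C)$, and $|y(S\cup U)-P/2|\ge D$ for every $U\subseteq C$.
\item[(A3)] For all $k\in C$, $i\in M$ and integers $g,h\in[-6m,6m]$, the number $gy_k-hy_i$ is either zero or larger than $24m^2$ in absolute value. If $i\notin C$, it is zero only when $g=h=0$.
\end{description}
\end{definition}

The first two conditions make both players want an aligned outcome. The third will let Alice imitate a deviation of Bob. Taking $g=0$ and $h=1$ in (A3) shows that $y_i>24m^2$ for all $i$.

\begin{lemma}\label{lem:anchor}
Let $y$ be an anchor and let $x$ be any best response of Alice to $y$. Then $(x,y)$ is a pure Nash equilibrium, its outcome is aligned, and its spread is at most $m$.
\end{lemma}
\begin{proof}
Define the losses
\[
\ell_A(w)=\sum_{i\in S}|A_i-y_i|(1-w_i)+\sum_{i\in T}|A_i-y_i|\,w_i
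\]
and $\ell_B(w)$, which has $B$ in place of $A$. Both vanish on aligned allocations. By (A1), up to additive constants we have $A\cdot w=y\cdot w-\ell_A(w)$ and $B\cdot w=y\cdot w+\ell_B(w)$. Therefore
\[
\text{Alice maximizes } y\cdot w-\ell_A(w),\qquad\text{and Bob minimizes } y\cdot w+\ell_B(w).
\]
Here $y$ is always the anchor, even when Bob deviates. Call a prefix $w$ \emph{central} if $|y\cdot w-P/2|\le3m$. We use two facts about central prefixes, valid for any order.

\medskip\noindent\emph{Fact 1. A central prefix that is not aligned has $\ell_A,\ell_B\ge2m$.}

Let $\mu=\sum_{i\in S}(1-w_i)+\sum_{i\in T}w_i>0$. If some item of $S\cup T$ goes entirely to the wrong player, then $\mu\ge1\ge D/(2P)$. Otherwise the split item lies in $S\cup T$, so $w$ is integral on $C$. Then $y\cdot w$ is within $P\mu$ of some $y(S\cup U)$ with $U\subseteq C$, and (A2) gives $P\mu\ge D-3m\ge D/2$. In both cases the losses are at least $G\mu\ge GD/(2P)\ge2m$.

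\medskip\noindent\emph{Fact 2. If one central prefix of an order is aligned, then all its central prefixes are aligned and split the same item of $C$.}

By (A2), an aligned central prefix is not integral. So it equals $\one_{S\cup U}+\lambda e_k$ with $U\cup\{k\}\subseteq C$ and $0<\lambda<1$. By (A2) again, $y(S\cup U)\le P/2-6m$ and $y(S\cup U\cup\{k\})\ge P/2+6m$. The other central prefixes therefore differ from it only in $\lambda$.

\medskip\noindent\textbf{\emph{Step 1: Alice's best response.}}
Order the items as $S,C,T$. The prefix $\one_L+\lambda e_k$ of $y$-value $P/2$ is aligned by (A2). Alice can play $y$ plus the vector of Lemma~\ref{lem:steer} for this $L$ and $k$. By Lemma~\ref{lem:spread}(i) and Fact~2, she then gets an aligned outcome of $y$-value at least $(P-m)/2$.

Let $w,d,c$ be the outcome, difference and spread of $(x,y)$, and let $\sigma=y\cdot w=(P-c)/2$. Since $x$ is a best response, $c/2+\ell_A(w)\le m/2$. Thus $c\le m$ and $|d_i|\le2m$ for all $i$. Moreover $w$ is central, and it is aligned by Fact~1.

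\medskip\noindent\textbf{\emph{Step 2: A profitable deviation of Bob lowers the spread.}}
Suppose that Bob gains by playing $y'$. Let $w',d',c'$ be the outcome, difference and spread of $(x,y')$, and put $\sigma'=y\cdot w'$. Since $y=x-d$,
\begin{equation}\label{eq:sigma}
\sigma'=(P+c')/2-d\cdot w'.
\end{equation}
That Bob gains means $\sigma'+\ell_B(w')<\sigma$. By Lemma~\ref{lem:spread}(ii),
\[
c'/2+\ell_B(w')<d\cdot w'-c/2\le3c/2\le3m/2.
\]
Hence $c'<3m$ and $|d'_i|\le6m$ for all $i$. Also $P/2-2m\le\sigma'<\sigma\le P/2$, so $w'$ is central. By Facts~1 and~2, it is aligned and splits an item $k\in C$.

Let $\Delta=\sigma-\sigma'>0$. Every $|d_i|/y_i$ is below $1/2$, so Lemma~\ref{lem:spread}(iii) gives $d\cdot w'\le c+\Delta/2$. Substituting in~\eqref{eq:sigma} and using $2\sigma=P-c$, we obtain
\begin{equation}\label{eq:drop}
c'=2\,d\cdot w'-c-2\Delta\le c-\Delta.
\end{equation}

\medskip\noindent\textbf{\emph{Step 3: Alice imitates the deviation.}}
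The vector $x'=y+d'$ is a strategy. The order $\pi'$ of $(x,y')$ sorts the items by $d'_i/x_i$, while the order $\pi''$ of $(x',y)$ sorts them by $d'_i/y_i$. We claim that $\pi''$ has an aligned prefix $v$ with $y\cdot v=\sigma'$ and $d'\cdot v=c'$.

Let $Z=\{i:d'_i/y_i=d'_k/y_k\}$. For each item $i$,
\[
\bigl|(d'_ix_k-d'_kx_i)-(d'_iy_k-d'_ky_i)\bigr|=|d'_id_k-d'_kd_i|\le24m^2.
\]
By (A3), each item outside $Z$ therefore lies on the same side of $k$ in both orders.

If $d'_k=0$, the items of $Z$ are tied with $k$ in both profiles, and the ties are broken in the same way. Then $w'$ is a prefix of $\pi''$, and we take $v=w'$.

If $d'_k\ne0$, then $Z\subseteq C$ by (A3). The set $Z$ is a contiguous block of $\pi''$, and $w'$ equals $1$ before this block and $0$ after it. So the prefix $v$ of $\pi''$ with $y\cdot v=\sigma'$ agrees with $w'$ outside $Z$, and it is aligned. Since $d'$ is proportional to $y$ on $Z$, we have $d'\cdot v=d'\cdot w'=c'$. This proves the claim.

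\medskip\noindent\textbf{\emph{Step 4: The imitation is profitable.}}
Let $v^*$ be the prefix of $\pi''$ with $y\cdot v^*=\sigma$. By Fact~2, it differs from $v$ in a single item $j$. By~\eqref{eq:drop},
\[
d'\cdot v^*=c'+\frac{d'_j}{y_j}\Delta<c'+\Delta\le c.
\]
Hence $(x'+y)\cdot v^*<2\sigma+c=P$. The outcome $w''$ of $(x',y)$ is therefore a strictly longer prefix than $v^*$, and $\sigma<y\cdot w''\le P/2$. By Fact~2, $w''$ is aligned. So Alice strictly prefers $x'$ to her best response $x$, a contradiction.
\end{proof}

\subsection{Constructing an Anchor}

Let $(a,b)$ be commensurable with $a\ne b$, and let $s$ be regular. Write $w^*=w(s)=\one_S+\lambda\one_C$, where $0<\lambda<1$. Define
\[
\alpha=\frac{u_B(w^*)-1/2}{f(s)},\qquad\beta=\frac{u_A(w^*)-1/2}{f(s)},\qquad p=\alpha a+\beta b.
\]
The weights $\alpha$ and $\beta$ are positive and sum to $1$, and they are chosen so that $p\cdot w^*=1/2$.

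Put $\hat a=\frac{p(C)}{a(C)}a$, $\hat b=\frac{p(C)}{b(C)}b$ and $\Gamma_i=a_i\,b(C)-b_i\,a(C)$. Then
\begin{equation}\label{eq:gap}
\hat a_i-p_i=\frac{\beta\,\Gamma_i}{a(C)},\qquad p_i-\hat b_i=\frac{\alpha\,\Gamma_i}{b(C)},
\end{equation}
and $\Gamma_i$ is positive on $S$, zero on $C$ and negative on $T$. Since $p$ is proportional to $a+b$ on $C$, we also have
\begin{equation}\label{eq:eta}
p(S\cup U)-\frac12=\frac{p(C)}{(a+b)(C)}\bigl((a+b)(S\cup U)-s\bigr)\qquad\text{for } U\subseteq C.
\end{equation}
Three parameters determine how many points we need.
\begin{itemize}
\item Let $\delta$ be the least of the numbers $|\hat a_i-p_i|$ and $|\hat b_i-p_i|$ over $i\notin C$. Such items exist because $a\ne b$. For each of them $p_i$ lies strictly between the positive numbers $\hat a_i$ and $\hat b_i$, so $0<\delta<p_i$.
\item Let $\eta=\min_{U\subseteq C}|p(S\cup U)-1/2|$. It is positive by~\eqref{eq:eta} and regularity.
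\item Let $\kappa\ge1$ be the least positive number such that $\kappa p_i$ is an integer for all $i\in C$. It exists by commensurability.
\end{itemize}

\begin{lemma}\label{lem:build}
Let $E=3\cdot10^4m^6\kappa$. If $P\ge\max\{4E/\delta,\ 2E/\eta,\ 16m/(\delta\eta)\}$, then there is an anchor $y$ with $\|y-Pp\|_1\le E$.
\end{lemma}
\begin{proof}
Set $K=25m^2$, $Q=12mK$ and $J=36m^3$, and fix an item $t\notin C$. There are $J$ integers $n$ with $P-JQ\kappa<nQ\kappa\le P$, and all are positive. For each of them, put $P'=nQ\kappa$ and define a candidate by
\[
y_i=P'p_i\ \ (i\in C),\qquad y_i=Q\left\lfloor\frac{P'p_i}{Q}\right\rfloor+K\ \ (i\notin C\cup\{t\}),\qquad y_t=P-\sum_{i\ne t}y_i.
\]
We have $|y_i-P'p_i|\le Q$ for $i\ne t$, and so $|y_t-P'p_t|\le JQ\kappa+mQ$. Hence
\begin{equation}\label{eq:err}
\|y-Pp\|_1\le\|y-P'p\|_1+(P-P')\le2JQ\kappa+2mQ\le E.
\end{equation}
In particular $y_t\ge P\delta-E\ge3E$, so each candidate is a strategy.

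Take $G=P\delta/2$ and $D=P\eta/2$. Then $D\ge E\ge6m$ and $GD\ge4mP$. For each candidate, $A=P'\hat a$ and $B=P'\hat b$, and both agree with $y$ on $C$. For $i\in S$, inequality~\eqref{eq:err} gives
\[
A_i-y_i\ge P'\delta-|y_i-P'p_i|\ge P\delta-E\ge G.
\]
The other three inequalities in (A1) follow in the same way. Condition (A2) holds because $p(S)<1/2<p(S\cup C)$ and $E\le P\eta/2$.

It remains to find a candidate that satisfies (A3). Let $k\in C$ and $(g,h)\ne(0,0)$. Note that $y$ is a positive multiple of $Q$ on every item of $C$.

\medskip\noindent\textbf{\emph{Case 1}}: $i\in C$. Then $gy_k-hy_i$ is a multiple of $Q>24m^2$.

\medskip\noindent\textbf{\emph{Case 2}}: $i\notin C\cup\{t\}$. If $h=0$, then $|gy_k|\ge Q$. Otherwise $gy_k-hy_i\equiv-hK\pmod Q$ with $K\le|h|K\le Q/2$, so $|gy_k-hy_i|\ge K>24m^2$.

\medskip\noindent\textbf{\emph{Case 3}}: $i=t$. If $gh\le0$, then $|gy_k-hy_t|\ge\min\{y_k,y_t\}>24m^2$. Otherwise we may assume $1\le g,h\le6m$. When $n$ increases by one, $y_k$ increases by at least $Q$ and $y_t$ decreases. So $gy_k-hy_t$ increases by more than $48m^2$, and each triple $(k,g,h)$ rules out at most one candidate. There are at most $36m^2(m-1)<J$ triples, so some candidate remains.
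\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Fix a regular $s$. For all large $P$, Lemmas~\ref{lem:anchor} and~\ref{lem:build} give an equilibrium whose outcome $w$ is aligned, and hence Pareto optimal. Its spread is at most $m$, so $|p\cdot(w-w^*)|\le(E+m)/P$. The vector $w-w^*$ is supported on $C$. There $a$, $b$ and $p$ are proportional, with $p\ge\alpha a$ and $p\ge\beta b$. Thus each player's utilities at $w$ and $w^*$ differ by at most
\begin{equation}\label{eq:close}
\frac{E+m}{P\min\{\alpha,\beta\}}.
\end{equation}
This tends to zero. Both utilities at $w^*$ exceed $1/2$, so $w$ is envy-free for large $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take $s=1+1/(4N)$. Since $N\ge2$ and $\|a-b\|_1\ge2/N$, inequality~\eqref{eq:f} gives $f(s)\ge7/(16N)$. The utilities at $w(s)$ are $\frac12+\frac12\bigl(f(s)\pm\frac1{4N}\bigr)$. So both are at least $\frac12+\frac3{32N}$, and $\alpha,\beta\ge3/14>1/5$. Every $(a+b)(U)$ is a multiple of $1/N$, so $s$ is regular.

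For $i\notin C$, the number $\Gamma_i$ is a nonzero multiple of $1/N^2$, so~\eqref{eq:gap} gives $\delta\ge1/(5N^2)$. Equation~\eqref{eq:eta} gives $\eta\ge1/(20N)$. Multiplying $p$ by either $Na(C)/p(C)$ or $Nb(C)/p(C)$ makes it integral on $C$. The smaller of these factors is at most $N$, so $\kappa\le N$.

Therefore every $P\ge10^6m^6N^3$ meets the hypothesis of Lemma~\ref{lem:build}, and Lemma~\ref{lem:anchor} gives an equilibrium with a Pareto optimal outcome. The error~\eqref{eq:close} is at most $6E/P\le0.18/N^2<3/(32N)$, so the outcome is envy-free.
\end{proof}

\subsection{A Lower Bound}

We now show that equilibria can be missing when $P$ is of order $N^2$. For identical valuations, they can be missing for infinitely many $P$.

\begin{theorem}\label{thm:lower}
There are constants $q_0$ and $\epsilon>0$ with the following property. Let $n,q\ge q_0$ be integers, let $N=3n$, and let $P=(q+\frac23)N$. Then Adjusted Winner with $P$ points has no pure Nash equilibrium in either of these cases:
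\begin{enumerate}
\item[(a)] $a=\frac1N(1,1,2n,n-2)$, $b=\frac1N(1,1,2n-1,n-1)$, and $q\le\epsilon N$.
\item[(b)] $a=b=\frac1N(1,1,N-2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (a). If no such constants exist, there is a sequence of these games with $q\to\infty$ and $q/N\to0$, each having an equilibrium $(x,y)$. Asymptotic notation refers to this sequence. Let $\omega=P/N=q+2/3$.

Alice can play a strategy within $\ell_1$-distance $4$ of $Pa$. By Lemma~\ref{lem:spread}, her equilibrium utility therefore satisfies
\[
Pu_A\ge P/2+\|Pa-y\|_1/8-O(1).
\]
Likewise $Pu_B\ge P/2+\|Pb-x\|_1/8-O(1)$. Every allocation has $u_A+u_B\le1+1/N$, so
\begin{equation}\label{eq:near}
\|y-Pa\|_1+\|x-Pb\|_1=O(\omega).
\end{equation}
Thus $x/P$ and $y/P$ tend to $(0,0,\frac23,\frac13)$. In the equilibrium and in all deviations below, the two bids on item $3$ sum to more than $P$. By~\eqref{eq:aw}, item $3$ is then split. Let $W\subseteq\{1,2,4\}$ be the set of other items that Alice receives.

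Put $A=(y_3/a_3)a$ and $B=(x_3/b_3)b$. By Lemma~\ref{lem:spread}(i), among such deviations Alice and Bob respectively minimize the costs
\begin{equation}\label{eq:cost}
c+2\sum_{i\in W}(y_i-A_i)\qquad\text{and}\qquad c-2\sum_{i\in W}(x_i-B_i),
\end{equation}
where $c$ is the spread. By~\eqref{eq:near}, each of $A_1,A_2,B_1,B_2$ equals $\omega+O(\omega/N)=\omega+o(1)$.

By Lemma~\ref{lem:steer}, Alice can obtain the set $\{i\ne3:y_i<A_i\}$ with spread at most $4$. This deviation is feasible, since she bids below $y_i$ only where $y_i\ge A_i\to\infty$. Similarly, Bob can give her the set $\{i\ne3:x_i>B_i\}$ with spread at most $4$. Comparing costs shows that the equilibrium has $c\le4$, and hence $\|x-y\|_1\le16$. It also shows that
\[
y_i\le A_i+2\ \text{ and }\ x_i\ge B_i-2\ \text{ for } i\in W,\qquad y_i\ge A_i-2\ \text{ for } i\notin W.
\]
So all bids tend to infinity. Moreover $B_4-A_4\ge y_3/(2n)-16\to\infty$, and therefore $4\notin W$.

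Either player can now unilaterally produce any row of the following table.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
difference & Alice's whole items & spread\\
\hline\hline
$0$ & $\{1,2\}$ & $0$\\
$e_1-e_2$ & $\{1\}$ & $1$\\
$e_2-e_1$ & $\{2\}$ & $1$\\
$e_3-e_4$ & $\emptyset$ & $3/4+o(1)$\\
\hline
\end{tabular}
\end{center}
In particular, the equilibrium spread is at most the entry for its own set $W$. Let $d=x-y$, and let $\lambda$ be Alice's share of item $3$. For $i=1,2$, put $\theta_i=y_i-\omega\in\mathbb Z+\frac13$. In~\eqref{eq:cost} we then have $y_i-A_i=\theta_i+o(1)$ and $x_i-B_i=\theta_i+d_i+o(1)$.

\medskip\noindent\textbf{\emph{Case 1}}: $W=\{1,2\}$. Then $c=0$, so $d=0$. Neither player gains by moving to $\{1\}$ or $\{2\}$, so $|\theta_1|,|\theta_2|\le1/2+o(1)$. This forces $\theta_1=\theta_2=1/3$. Alice's cost is then $4/3+o(1)$, and she gains by moving to $\emptyset$.

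\medskip\noindent\textbf{\emph{Case 2}}: $W=\emptyset$. Then $d\ne0$, so $0<c=\lambda d_3\le3/4+o(1)$. Since $\lambda=3/4+o(1)$, we get $d_3=1$. Every other item has $d_i\le y_i/y_3<1$, and these integers sum to $-1$. So $d_i=0$ for some $i\in\{1,2\}$. Neither player gains by moving to $\{i\}$, which gives $|\theta_i|\le1/8+o(1)$. This is impossible.

\medskip\noindent\textbf{\emph{Case 3}}: $W=\{1\}$ (the case $W=\{2\}$ is the same). Then $c\le1$. If $d_3\ge1$, then $d_1\ge1$ and $c=d_1+\lambda d_3>1$. So $d_3\le0$, and hence $d_4\le0$. Item $2$ follows item $3$ despite its lower index, so $d_2\le-1$. Now $c=-d_2-(1-\lambda)d_3-d_4\le1$ forces $d_2=-1$ and $c=1$. Neither player gains by moving to $\{1,2\}$, so
\[
1\le2\theta_2+o(1)\qquad\text{and}\qquad1\le-2(\theta_2-1)+o(1).
\]
Thus $\theta_2=1/2+o(1)$, which is again impossible. This proves (a).

\medskip
For (b), take a sequence of games with equilibria in which $n,q\to\infty$, and repeat the argument without item $4$. The utilities now sum to exactly $1$, so the right side of~\eqref{eq:near} becomes $O(1)$. Hence all bids tend to infinity, item $3$ is split, and $A_1,A_2,B_1,B_2=\omega+O(1/N)$ with no restriction on $q/N$. In the last row of the table, use the difference $e_3-e_1$, whose spread is $1/2+o(1)$. Cases~1 and~3 are unchanged. In Case~2 we have $\lambda=1/2+o(1)$ and obtain $|\theta_i|\le1/4+o(1)$, which is still impossible.
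\end{proof}

\begin{remark}
For the family in (a) with $n$ large, $s=1$ is regular, with $C=\{3\}$, $\kappa=O(1)$, $\eta=\Omega(1)$ and $\delta=\Omega(1/N^2)$. Lemma~\ref{lem:build} then needs only $O(N^2)$ points. So on this family, the largest $P$ without a pure equilibrium is $\Theta(N^2)$.
\end{remark}

\section{Efficiency and Fairness of Equilibria}

So far we have constructed particular equilibria, and we now describe all of them in the limit. Let $\mathcal E_P$ be the set of utility pairs of the pure Nash equilibria with $P$ points. Let $\mathcal F$ be the set of utility pairs of the envy-free and Pareto optimal allocations.

The next lemma adapts the price argument behind~\cite{Sobel,Kibris} to integer bids. It holds for all instances.

\begin{lemma}\label{lem:limit}
If $P_n\to\infty$, then every limit of outcomes of pure Nash equilibria with $P_n$ points is envy-free and Pareto optimal.
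\end{lemma}
\begin{proof}
Let $(x^n,y^n)$ be equilibria with outcomes $w^n\to\bar w$. Passing to a subsequence, assume that $x^n/P_n\to\bar x$ and $y^n/P_n\to\bar y$. We claim that
\begin{equation}\label{eq:demand}
a\cdot\bar w\ge\max\{a\cdot v: v\in[0,1]^m,\ \bar y\cdot v\le1/2\}.
\end{equation}
Let $\pi$ list first the items with $\bar y_i=0$, and then the others by decreasing $a_i/\bar y_i$. The maximum is attained by the prefix $v$ of $\pi$ with $\bar y\cdot v=1/2$.

Fix $\epsilon\in(0,1/2)$. Choose a positive vector $z$ with sum $1$ and $\|z-\bar y\|_1\le\epsilon$, such that $z_i/\bar y_i$ strictly decreases along $\pi$ on the items with $\bar y_i>0$. Let Alice deviate to a rounding of $P_nz$. For large $n$, the resulting order is $\pi$, up to permuting the items with $\bar y_i=0$. By Lemma~\ref{lem:spread}, the resulting outcome $v^n$ has $|\bar y\cdot v^n-1/2|\le\epsilon$ for large $n$. So $v^n$ is a prefix of $\pi$, and
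\[
\|v^n-v\|_1\le\epsilon/\min\{\bar y_i:\bar y_i>0\}.
\]
Since $a\cdot w^n\ge a\cdot v^n$ and $\epsilon$ is arbitrary, \eqref{eq:demand} follows.

By symmetry, Bob likes $\one-\bar w$ at least as much as every bundle $v$ with $\bar x\cdot v\le1/2$. Taking $v=\frac12\one$ in both statements shows that $\bar w$ is envy-free.

Lemma~\ref{lem:spread} gives $\bar y\cdot\bar w\le1/2$. Equality holds, since otherwise a slight enlargement of $\bar w$ would contradict~\eqref{eq:demand}. So the spreads are $o(P_n)$, and $\bar x=\bar y$ by Lemma~\ref{lem:spread}(ii). At these common prices, a bundle that a player strictly prefers to their own costs more than $1/2$. A weakly preferred bundle costs at least $1/2$, since otherwise it could be enlarged. All the items together cost $1$, so there is no Pareto improvement.
\end{proof}

\begin{theorem}\label{thm:limit}
If $(a,b)$ is commensurable and $a\ne b$, then $\mathcal E_P$ converges to $\mathcal F$ in Hausdorff distance as $P\to\infty$.
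\end{theorem}
\begin{proof}
By Lemma~\ref{lem:limit} and compactness, $\mathcal E_P$ eventually lies in any given neighborhood of $\mathcal F$. Conversely, $\mathcal F$ is the continuous image of the interval $I$, in which the regular points are dense. For any $\epsilon>0$, the utilities at finitely many regular points therefore form an $\epsilon$-net of $\mathcal F$. By Theorem~\ref{thm:exist}, each of them is within $\epsilon$ of $\mathcal E_P$ for all large $P$.
\end{proof}

In particular, the truthful utilities are a limit of equilibrium utilities. Following~\cite{ABFF}, the \emph{Price of Anarchy} is the sum of the truthful utilities divided by the least sum of utilities in a pure Nash equilibrium. Theorem~\ref{thm:limit} lets us carry their calculation over to lexicographic tie-breaking.

\begin{corollary}
For every commensurable instance with $a\ne b$, the Price of Anarchy converges as $P\to\infty$. The supremum of the limit over these instances is $4/3$.
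\end{corollary}
\begin{proof}
Let $V\le1$ be the common truthful utility. By Theorem~\ref{thm:limit}, the limit is $2V/\min_{\mathcal F}(u_A+u_B)$. At each point of $\mathcal F$, one player gets at least $V$ and the other gets at least $1/2\ge V/2$. So the limit is at most $4/3$.

For $a=(1-\epsilon,\epsilon)$ and $b=(\epsilon,1-\epsilon)$ with $\epsilon$ small, we have $V=1-\epsilon$, and $\mathcal F$ contains a point with $u_B=1/2$. The limit is then at least $4(1-\epsilon)/3$.
\end{proof}

\section{Future Work}

For fixed $m$, we have shown that $O(N^3)$ points always suffice when the valuations differ, and that order $N^2$ can be necessary when $m=4$. We do not know the correct exponent. Our lower bound uses values of $P$ that are not multiples of $N$, so it is possible that a suitable multiple of $N$ works much earlier. We also leave open whether Theorem~\ref{thm:exist} extends to the remaining real instances with $a\ne b$, in which two items of the same class have incommensurable values.

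\begin{thebibliography}{9}

\bibitem{ABFF}
H.~Aziz, S.~Br\^anzei, A.~Filos-Ratsikas, and S.~K.~S. Frederiksen.
\newblock The Adjusted Winner procedure: Characterizations and equilibria.
\newblock In {\em Proceedings of IJCAI}, pages 454--460, 2015. arXiv:1503.06665.

\bibitem{BT}
S.~J. Brams and A.~D. Taylor.
\newblock {\em Fair Division: From Cake-Cutting to Dispute Resolution}.
\newblock Cambridge University Press, 1996.

\bibitem{BSBT}
R.~Bredereck, B.~Sun, E.~Briman, and N.~Talmon.
\newblock Adjusted Winner: from splitting to selling.
\newblock arXiv:2602.12231, 2026.

\bibitem{HKMN}
A.~Hassidim, H.~Kaplan, Y.~Mansour, and N.~Nisan.
\newblock Non-price equilibria in markets of discrete goods.
\newblock arXiv:1103.3950, 2011.

\bibitem{Kibris}
\"O.~K{\i}br{\i}s.
\newblock Misrepresentation of utilities in bargaining: Pure exchange and public good economies.
\newblock {\em Games and Economic Behavior}, 39:91--110, 2002.

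\bibitem{SPP}
S.~Salame, E.~Pacuit, and R.~Parikh.
\newblock Some results on Adjusted Winner.
\newblock Manuscript, 2005.

\bibitem{Sobel}
J.~Sobel.
\newblock Distortion of utilities and the bargaining problem.
\newblock {\em Econometrica}, 49(3):597--619, 1981.

\end{thebibliography}

\end{document}
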